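# Optimal Order of Complexity for Common Fixed Points of a Finite Family of Nonexpansive Mappings on Hadamard Manifolds of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ nonexpansive mappings on an $n$-dimensional Hadamard manifold have a common fixed point within distance $R$ of a given point. For every $\alpha\in(0,1]$, we give a deterministic algorithm that finds a point moved by at most $\varepsilon$ by all the mappings. It uses at most $(4+\alpha)R^2/\varepsilon^2+(C_nm/\alpha)^{4^{n+2}}$ evaluations of individual mappings, where $C_n$ depends only on $n$. The leading term does not involve $m$, and no lower curvature bound is needed. In the worst case over manifolds of any fixed dimension $n\ge3$, every algorithm needs $(1/2-o(1))R^2/\varepsilon^2$ evaluations, already for two mappings. The upper bound applies to common solutions of monotone equilibrium, inclusion and fixed point problems when the resolvents exist and the forward step is nonexpansive.

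*2020 Mathematics Subject Classification.* 47H09, 47H10, 90C60.

*Key words and phrases.* Hadamard manifolds, common fixed points, oracle complexity, Helly's theorem.

## 1. Introduction

In 1954, Agmon [1] solved systems of linear inequalities by repeatedly correcting the most violated one. The same rule can be applied to the problem of finding

$$z\in\Theta=\bigcap_{i=1}^m F(S_i),\tag{1.1}$$

where $F(S_i)$ is the fixed point set of a nonexpansive mapping $S_i$. See [6] for recent work on this control.

In 2019, Al-Homidan et al. [2] combined one fixed point problem with one inclusion problem on a Hadamard manifold. In 2021, Zhu et al. [23] added finitely many equilibrium problems. In 2024, Patel and Shukla [18] passed to a finite family of nonexpansive mappings and looked for

$$z\in\bigcap_{i=1}^m EP(F_i)\cap(G+H)^{-1}(0)\cap\bigcap_{i=1}^m F(S_i)\tag{1.2}$$

on a finite dimensional Hadamard manifold. Each of their iterations evaluates all the $S_i$ and keeps the farthest candidate. Their proof uses a strictly contractive forward step. We assume no strict contraction.

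What does the passage from one mapping to a family cost? Call $x$ an *$\varepsilon$-solution* of (1.1) if $d(x,S_ix)\le\varepsilon$ for all $i$. Let $d(x_0,\Theta)\le R$ and put $L=R/\varepsilon$.

For one mapping, Halpern's iteration needs $O(L)$ evaluations [7], and this order is optimal in Hilbert space [17]. For a family, moving halfway to the farthest image gives an $\varepsilon$-solution within $4L^2$ iterations (see Lemma 2.4), which amounts to about $4mL^2$ evaluations. Quantitative results for cyclic, parallel and random controls can be found in [15, 21, 19].

The factor $m$ can be removed from the leading term when the quantities being tested are convex. Clarkson [8] separated the number of constraints from the remaining work for linear programs in fixed dimension. Carmon et al. [5] and Asi et al. [3] showed that minimizing the maximum of $m$ Lipschitz convex functions in Euclidean space costs $L^2+mL^{2/3}$ evaluations, up to logarithms. These arguments do not apply to (1.1), because the functions $x\mapsto d(x,S_ix)$ need not have convex sublevel sets. We know of no published bound for general nonexpansive families on Hadamard manifolds that is uniform in the curvature and has a leading term free of $m$.

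In this paper, we prove such a bound in every finite dimension and show that its order is optimal. Let $N_{n,m}(L)$ be the least number of evaluations that suffices on every Hadamard manifold of dimension $n$. We prove that

$$\frac12\le\liminf_{L\to\infty}\frac{N_{n,m}(L)}{L^2}\le\limsup_{L\to\infty}\frac{N_{n,m}(L)}{L^2}\le4\qquad(n\ge3,\ m\ge2).\tag{1.3}$$

So the second mapping raises the order from $L$ to $L^2$. All further mappings together change the asymptotic cost by a factor of at most eight.

The algorithm records a long list of choices made by the farthest rule. If the list returns close to its starting point, it can be repeated many times without examining the other mappings. Lists that do not return are used to build simplices of increasing dimension, and Helly's theorem ends this process.

Detecting dimension by nondegenerate simplices is in the spirit of Kleiner [13]. The lower bound hides the solution in the branching of the hyperbolic plane, an idea used in convex optimization by Hamilton and Moitra [12] and by Criscitiello and Boumal [10].

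## 2. Preliminaries

Let $\Sigma$ be a Hadamard manifold of dimension $n$ with distance $d$. We write $(1-t)x\oplus ty=\exp_x(t\exp_x^{-1}y)$, and $\overline{\operatorname{co}}$ denotes the closed geodesic convex hull. The distance to a nonempty closed convex set is a convex function, and it is attained at a unique point.

**Lemma 2.1** ([4, 22]). *For $x,x',y,y'\in\Sigma$ and $t\in[0,1]$,*

$$d^2((1-t)x\oplus tx',y)\le(1-t)d^2(x,y)+td^2(x',y)-t(1-t)d^2(x,x'),\tag{2.1}$$

$$d((1-t)x\oplus tx',(1-t)y\oplus ty')\le(1-t)d(x,y)+td(x',y'),\tag{2.2}$$

$$d^2(x',y)+d^2(x,y')\le d^2(x,y)+d^2(x',y')+2d(x,x')d(y,y').\tag{2.3}$$

**Lemma 2.2** (Helly's theorem, [14]). *If every $n+1$ members of a finite family of compact convex subsets of $\Sigma$ have a common point, then the whole family has one.*

**Lemma 2.3** ([11]). *Suppose that $d(x_j,z)$ is nonincreasing in $j$ for every $z\in\Theta$. If $\{x_j\}$ has a cluster point in $\Theta$, then it converges to that point.*

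The next lemma is a standard consequence of Lemma 2.1.

**Lemma 2.4.** *Let $T$ be nonexpansive and put $M_Tx=\frac12x\oplus\frac12Tx$. Then*

$$4d^2(M_Tx,M_Ty)+\big(d(x,Tx)-d(y,Ty)\big)^2\le4d^2(x,y).\tag{2.4}$$

*Proof.* Put $r=d(x,Tx)$ and $r'=d(y,Ty)$. Applying (2.1) in each variable gives

$$4d^2(M_Tx,M_Ty)\le d^2(x,y)+d^2(Tx,Ty)+d^2(Tx,y)+d^2(x,Ty)-r^2-r'^2.$$

Now use (2.3) and $d(Tx,Ty)\le d(x,y)$. □

**Definition 2.5.** A *method* knows the manifold, the domain $\mathcal E$ and the starting point $x_0$. It learns about the mappings only through *evaluations*: it chooses $i$ and $x\in\mathcal E$ and receives $S_ix$. Only evaluations are counted. The method is *convex* if every point that it queries or returns lies in the closed convex hull of $x_0$ and the answers already received.

## 3. Main Results

Throughout this section we assume that

(i) $\mathcal E$ is a nonempty closed convex subset of an $n$-dimensional Hadamard manifold $\Sigma$;

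(ii) $S_1,\dots,S_m:\mathcal E\to\mathcal E$ are nonexpansive;

(iii) $\Theta=\bigcap_iF(S_i)\neq\emptyset$.

**Theorem 3.1.** *Let $x_0\in\mathcal E$, $\varepsilon>0$ and $\alpha\in(0,1]$. There is a deterministic convex method that returns an $\varepsilon$-solution $\bar x$ such that, for every $z\in\Theta$, we have $d(\bar x,z)\le d(x_0,z)$ and the number of evaluations is at most*

$$(4+\alpha)\frac{d^2(x_0,z)-d^2(\bar x,z)}{\varepsilon^2}+\Big(\frac{C_nm}{\alpha}\Big)^{4^{n+2}}.\tag{3.1}$$

*The constant $C_n$ depends only on $n$. The method needs no bound on $d(x_0,\Theta)$.*

We rescale the metric so that $\varepsilon=1$, and call a $1$-solution simply a *solution*. Fix $z\in\Theta$, which is used only in the analysis, and put

$$V(x)=4d^2(x,z),\qquad\gamma=\frac{\alpha}{48(n+1)}.$$

For an integer $\lambda\ge1$, define $S_{i,\lambda}x=u_\lambda$, where

$$u_0=x,\qquad u_{j+1}=\tfrac1{\lambda+1}x\oplus\tfrac\lambda{\lambda+1}S_iu_j.$$

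By (2.2), $S_{i,\lambda}$ is nonexpansive, and it fixes $\Theta$. We call the mappings $S_i$ and $S_{i,\lambda}$ *admissible*. Their *costs* are $c(S_i)=1$ and $c(S_{i,\lambda})=\lambda$.

A *step* replaces the current point $x$ by $M_Tx$ for an admissible $T$. Its *energy* is $d^2(x,Tx)$. Taking $y=z$ in (2.4) gives

$$V(M_Tx)\le V(x)-d^2(x,Tx).\tag{3.2}$$

For a run of any procedure below, $N$ denotes the number of evaluations and $E$ denotes the total energy of all its steps.

A point $y$ is *$\lambda$-settled* if $d^2(y,S_{i,\lambda}y)\le m\lambda$ for all $i$. Such a point may be far from $\Theta$. The first lemma shows that, seen from a large distance, it still behaves almost like a common fixed point.

**Lemma 3.2.** *Let $0<\kappa\le1$, $\lambda=\lceil64m/\kappa^2\rceil$ and $D=4\sqrt{m\lambda}/\kappa$. Let $y$ be $\lambda$-settled and put $\psi_y=\max\{d(\cdot,y),D\}$. Then, for every admissible $T$ and every $x\in\mathcal E$,*

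$$\psi_y(M_Tx)\le\psi_y(x)+\kappa\big(c(T)+d^2(x,Tx)\big).$$

*Proof.* Suppose that $T$ is built from $S_i$. Let $y'$ be the fixed point of the contraction $u\mapsto\frac1{\lambda+1}y\oplus\frac\lambda{\lambda+1}S_iu$, and put $e=d(y,y')$.

Since $(\frac\lambda{\lambda+1})^\lambda\le\frac12$, we have $d(S_{i,\lambda}y,y')\le e/2$. Hence $e\le2\sqrt{m\lambda}$, and therefore

$$\frac eD\le\frac\kappa2,\qquad d(y',S_iy')=\frac e\lambda\le\frac\kappa4.$$

An application of $S_i$ thus increases the distance to $y'$ by at most $\kappa/4$. Following the computation of $Ty'$, we get $d(y',Ty')\le b$, where $b=\kappa c(T)/4$. In particular, $d(Tx,y')\le d(x,y')+b$.

Write $r=d(x,Tx)$ and $\psi=\psi_y(x)$. By (2.3),

$$d^2(Tx,y)\le d^2(x,y)+2b\,d(x,y')+b^2+2re\le(\psi+b)^2+2e(b+r).$$

Since $\psi\ge D$, this gives

$$d(Tx,y)\le\psi+b+\frac eD(b+r)\le\psi+2b+\frac{\kappa r}2\le\psi+\kappa\big(c(T)+r^2\big).$$

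The right side is at least $D$, so it also bounds $\psi_y(Tx)$. The convexity of $\psi_y$ completes the proof. □

Next we construct two settled points that are far apart. Given $\lambda$ and $\Delta\ge\sqrt{m\lambda}$, put

$$Q=\lceil3m/\gamma\rceil,\qquad\ell=\lceil(2Q\Delta/\gamma)^2\rceil.\tag{3.3}$$

Note that $\ell\ge\lambda$. To *settle* the current point $x$, we compute all the $S_{i,\lambda}x$. If one of them has $d^2(x,S_{i,\lambda}x)>m\lambda$, we make that step and repeat. Otherwise we stop.

**Procedure $\mathcal P(x;\lambda,\Delta)$.**

1. Settle the current point and call the result $y^-$.
2. Do the following $\ell$ times: evaluate all the $S_i$ at the current point, return it if it is a solution, and otherwise make a step with an $S_i$ that moves it farthest. Then settle the current point and call the result $y^+$.
3. If $d(y^-,y^+)\ge\Delta$, return the pair $(y^-,y^+)$.
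4. Otherwise, let $T_1,\dots,T_p$ be the mappings of the steps that led from $y^-$ to $y^+$. Starting at $y^+$, make the steps of this list $Q$ more times, without any tests. Go to item 1.

**Lemma 3.3.** *Procedure $\mathcal P$ terminates, and $N\le(1+4\gamma)E+3m\ell$. The last current point $x'$ satisfies $V(x')\le V(x)-E$. If a pair is returned, then $V(y^-)\le V(x)$.*

*Proof.* The statements about $V$ follow from (3.2). Every step in items 1 and 2 has energy greater than $1$, so the procedure terminates.

A settling test costs $m\lambda$ evaluations. Each test except the last is followed by a step of energy greater than $m\lambda$. Hence one passage through items 1 and 2 costs at most its energy plus $2m\lambda+m\ell\le3m\ell$.

Suppose that item 4 is reached, and let $W=M_{T_p}\circ\dots\circ M_{T_1}$. Let $r_j(u)$ be the displacement under $T_j$ at the $j$th step when the list is started at $u$. Put

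$$\rho(u)=\Big(\sum_jr_j(u)^2\Big)^{1/2},\qquad\rho=\rho(y^-).$$

When the list was recorded, the energy of each step exceeded the cost of its mapping. Therefore

$$\rho^2\ge\sum_jc(T_j)\ge\ell.$$

Summing (2.4) along the list gives $\sum_j(r_j(u)-r_j(v))^2\le4d^2(u,v)$, so

$$\rho(u)\ge\rho-2d(u,y^-).$$

The mapping $W$ is nonexpansive and $d(y^-,Wy^-)<\Delta$. For $k\le Q$ we thus have $d(W^ky^-,y^-)\le Q\Delta\le\gamma\rho/2$. Consequently the energy of item 4 is at least $Q(1-\gamma)^2\rho^2$, while its cost is at most $Q\rho^2$.

The excess $3m\ell$ from items 1 and 2 is at most $\gamma Q\rho^2$. A complete cycle therefore costs at most $(1+\gamma)/(1-\gamma)^2\le1+4\gamma$ times its energy. Only the last, incomplete cycle contributes the additional term $3m\ell$. □

The dimension enters through the following notion. Put $\tau_1=1/3$ and $\tau_{k+1}=\tau_k/(3k+4)$ for $k\ge1$. A *$0$-frame* is a single point. For $k\ge1$, a *$k$-frame* is a tuple $(p_0,\dots,p_k)$ of diameter at most $k$ such that no point of $\Sigma$ is within distance $\tau_k$ of all the faces

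$$K_j=\overline{\operatorname{co}}\{p_l:l\ne j\},\qquad0\le j\le k.$$

**Lemma 3.4.** (a) *There is no $(n+1)$-frame.*

(b) *Let $(p_0,\dots,p_k)$ be a $k$-frame with closed convex hull $K$. Suppose that $d(p_0,y)\ge1$ and*

$$d(y,K)\ge\max_jd(p_j,y)-\tau_{k+1}.\tag{3.4}$$

*Let $p_{k+1}$ be the point at distance $1$ from $p_0$ on the geodesic to $y$. Then $(p_0,\dots,p_{k+1})$ is a $(k+1)$-frame.*

*Proof.* (a) Such a frame would have $n+2$ faces, and any $n+1$ of them would share a vertex. By Lemma 2.2, all the faces would meet.

(b) The diameter bound and the case $k=0$ are immediate. Let $k\ge1$, $\delta=\tau_{k+1}$ and $\mu=\max_jd(p_j,y)$. For $j\le k$, the function

$$f_j=d(\cdot,K_j)+(k+1)\big(d(\cdot,y)-\mu\big)$$

is convex and $(k+2)$-Lipschitz. It is nonpositive on $K_j$. It is also nonpositive at $p_{k+1}$, because $d(p_{k+1},K_j)\le k+1$ and $d(p_{k+1},y)\le\mu-1$. Hence $f_j\le0$ on the $j$th face of the new tuple.

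The remaining face of the new tuple is $K$. Suppose that $w$ is within $\delta$ of all the new faces. Then $f_j(w)\le(k+2)\delta$, and (3.4) gives $d(w,y)\ge\mu-2\delta$. It follows that

$$d(w,K_j)\le(k+2)\delta+2(k+1)\delta=\tau_k\qquad(0\le j\le k).$$

This contradicts the definition of a $k$-frame. □

We now define procedures $\mathcal A_k$ and numbers $\omega_k$ recursively. Procedure $\mathcal A_0(x)$ returns the $0$-frame $x$, and $\omega_0=1$. For $0\le k\le n$, put

$$\delta=\tau_{k+1},\qquad\kappa=\frac{\gamma\delta}{2\omega_k}.$$

Take $\lambda$ and $D$ from Lemma 3.2, let $\Delta=4D$, and take $\ell$ from (3.3). Define

$$\omega_{k+1}=3m\ell+2\omega_kD/\delta.$$

We shall use that $D\ge1/\gamma\ge n+1$.

**Procedure $\mathcal A_{k+1}(x)$.** Whenever a subprocedure returns a solution, return that solution at once.

1. Run $\mathcal P(x;\lambda,\Delta)$ to obtain $(y^-,y^+)$, and set $u=y^+$.
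2. Run $\mathcal A_k(u)$ to obtain $(p_0,\dots,p_k)$. Let $K$ be its closed convex hull, and let $y$ be a point of $\{y^-,y^+\}$ farthest from $p_0$.
3. If (3.4) holds, return $(p_0,\dots,p_{k+1})$ as in Lemma 3.4(b). Otherwise replace $u$ by the point of $K$ nearest to $y$ and go to item 2.

*Proof of Theorem 3.1.* We prove by induction that $\mathcal A_k(x)$ terminates with a solution or a $k$-frame, and that every returned point $p$ satisfies

$$V(p)\le V(x)-(1-\gamma)^kE,\qquad N\le(1+4\gamma)^kE+\omega_k.\tag{3.5}$$

This is clear for $k=0$. Assume it for $k$ and consider $\mathcal A_{k+1}(x)$. If item 1 finds a solution, Lemma 3.3 gives the claim. Otherwise, consider the first $J$ calls of $\mathcal A_k$, and let $N'$ and $E'$ be their total number of evaluations and total energy.

First, we bound $J$. Put $\Psi=\psi_{y^-}+\psi_{y^+}$. By the triangle inequality,

$$\Psi\ge d(y^-,y^+)=\Psi(y^+)-D\quad\text{everywhere}.\tag{3.6}$$

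Consider one call $\mathcal A_k(u)$, with $N''$ evaluations and energy $E''$. Its current points and returned points arise from $u$ by steps and by choosing points in closed convex hulls of earlier such points. The functions $\psi_{y^\pm}$ are convex, so Lemma 3.2 gives

$$\max_K\psi_{y^\pm}\le\psi_{y^\pm}(u)+\kappa(N''+E'').$$

The point $y$ of item 2 satisfies $d(p_0,y)\ge2D$. The set $K$ lies in the ball of radius $k\le D$ about $p_0$. Hence $\psi_y=d(\cdot,y)$ on $K$. If (3.4) fails, the next starting point $u'$ therefore satisfies

$$\Psi(u')\le\Psi(u)+2\kappa(N''+E'')-\delta.$$

This happens after each of the first $J-1$ calls. Summing and using (3.6), we obtain

$$(J-1)\delta\le D+2\kappa(N'+E').\tag{3.7}$$

Next, we bound the cost. By the induction hypothesis, (3.7) and the choice of $\kappa$,

$$N'\le(1+4\gamma)^kE'+J\omega_k\le(1+4\gamma)^kE'+\omega_k(1+D/\delta)+\gamma(N'+E').$$

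Since $(1+\gamma)/(1-\gamma)\le1+4\gamma$, this yields

$$N'\le(1+4\gamma)^{k+1}E'+2\omega_kD/\delta.\tag{3.8}$$

Let $E_0$ be the energy of item 1. By Lemma 3.3, the induction hypothesis and the convexity of $V$, every point $p$ returned by the $J$th call satisfies

$$0\le V(p)\le V(x)-E_0-(1-\gamma)^kE'.\tag{3.9}$$

Thus $E'$ is bounded independently of $J$. By (3.8) so is $N'$, and then (3.7) bounds $J$. The procedure therefore terminates. By Lemma 3.4(b), it returns a solution or a $(k+1)$-frame.

Now let $J$ be the total number of calls, so that $E=E_0+E'$. Adding the cost bound of Lemma 3.3 to (3.8) gives the second inequality of (3.5) for $k+1$. The first follows from (3.9) for every returned point except the new vertex.

That vertex is $p_{k+1}=(1-t)p_0\oplus ty$ with $t\le1/D\le\gamma$. Since $V(y)\le V(x)$,

$$V(p_{k+1})\le V(x)-(1-t)(1-\gamma)^kE\le V(x)-(1-\gamma)^{k+1}E.$$

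This completes the induction.

Finally, run $\mathcal A_{n+1}(x_0)$, which is a deterministic convex method. By Lemma 3.4(a), it must return a solution $\bar x$. By (3.5), $V(\bar x)\le V(x_0)$ and

$$N\le\Big(\frac{1+4\gamma}{1-\gamma}\Big)^{n+1}\big(V(x_0)-V(\bar x)\big)+\omega_{n+1}.$$

The first factor is at most $(1+6\gamma)^{n+1}\le e^{\alpha/8}\le1+\alpha/4$.

It remains to estimate $\omega_{n+1}$. With absolute implied constants, we have $D=O(m\kappa^{-2})$ and $\ell=O(m^4\gamma^{-4}\kappa^{-4})$. Hence

$$\omega_{k+1}=O\big(m^5\gamma^{-8}\tau_{k+1}^{-4}\,\omega_k^4\big).$$

So $\omega_{k+1}\le B^8\omega_k^4$ with $B=C_nm/\alpha$ and a suitable $C_n\ge1$. It follows that $\omega_{n+1}\le B^{8(4^{n+1}-1)/3}\le B^{4^{n+2}}$, which proves (3.1). □

For problem (1.2), let $T_r^{F_i}$ and $J_\nu^H$ denote the resolvents of a monotone bifunction $F_i$ and a monotone vector field $H$. They are single-valued and nonexpansive on their domains, and $F(T_r^{F_i})=EP(F_i)$ [9, 16].

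**Corollary 3.5.** *Assume* (i) *and* (ii)*. Let $F_1,\dots,F_m$ and $H$ be monotone, let $G$ be a single-valued vector field, and fix $r,\nu>0$. Suppose that $x\mapsto\exp_x(-\nu G(x))$ is nonexpansive on $\mathcal E$. Suppose also that the mappings $T_r^{F_i}$ and*

$$Ux=J_\nu^H\big(\exp_x(-\nu G(x))\big)$$

*are defined on $\mathcal E$ with values in $\mathcal E$, and that the set $\Omega$ of solutions of* (1.2) *is nonempty.*

*Let $\varepsilon_j\downarrow0$. Obtain $x_j$ from $x_{j-1}$ by applying Theorem 3.1, with tolerance $\varepsilon_j$, to the $2m+1$ mappings $T_r^{F_i},U,S_i$. Then $\{x_j\}$ converges to a point of $\Omega$. The total number of evaluations used to reach $x_j$ is at most*

$$(4+\alpha)\frac{d^2(x_0,\Omega)}{\varepsilon_j^2}+j\Big(\frac{C_n(2m+1)}\alpha\Big)^{4^{n+2}}.$$

*Proof.* By the definition of the resolvent, $Ux=x$ means $-G(x)\in H(x)$. Thus $\Omega$ is the common fixed point set of $2m+1$ nonexpansive mappings.

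By Theorem 3.1, $d(x_j,z)$ is nonincreasing for every $z\in\Omega$. The sequence is bounded and its displacements tend to zero, so it has a cluster point in $\Omega$. Lemma 2.3 gives convergence. To obtain the count, sum (3.1) and use $\varepsilon_l\ge\varepsilon_j$ for $l\le j$. □

## 4. Examples and Lower Bounds

In this section $L$ is large and $q=\lfloor L^2\rfloor-3$. For convex methods, which include the usual Mann and Halpern schemes, the order $L^2$ is already forced in the Euclidean plane.

**Example 4.1.** Let $\Sigma=\mathbb R^2$, $x_0=(0,0)$, $R>0$ and $\varepsilon=R/L$. Let $u(t)$ be $2-2t/R$ truncated to $[0,1]$, and put $a=R\sqrt{q-1}/q$. Define

$$S_\pm(t,v)=\big(t+Ru(t)/q,\ \pm au(t)\big).$$

These mappings fix $(R,0)$. They are nonexpansive because

$$(1-2/q)^2+4(q-1)/q^2=1.\tag{4.1}$$

Since $R^2/a^2\le q+2<L^2$, we have $a>\varepsilon$. If $t\le R/2$, one of the two mappings moves $(t,v)$ by at least $a$, so $(t,v)$ is not an $\varepsilon$-solution.

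Each evaluation increases the largest first coordinate available to a convex method by at most $R/q$. Such a method therefore needs more than $q/2=L^2/2-O(1)$ evaluations.

In the plane, a general method can avoid this obstacle by extrapolating. Replacing the first factor by the hyperbolic plane $\mathbb H^2$ of curvature $-1$ prevents this.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for all large $L$. On $\mathbb H^2\times\mathbb R$ there are a point $x_0$, a radius $R\le5L^8$ and finitely many pairs of nonexpansive mappings, each pair having a common fixed point within $R$ of $x_0$. Every randomized method making at most $L^2/2-C\log L$ evaluations returns, for at least one of these pairs, an $(R/L)$-solution with probability at most $CL^{-4}$.*

*Proof.* First, we construct a random path in the upper half-plane model. Put $h=4q^2$ and $r_k=e^{-kh}$. Choose independent uniform signs $\sigma_1,\dots,\sigma_{q^2}$ and define

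$$c_0=0,\qquad c_k=c_{k-1}+2\sigma_kr_k,\qquad p_k=c_k+\mathrm ir_k,\qquad U_k=\{w\in\mathbb H^2:|w-c_k|\le r_k\}.$$

The sets $U_k$ are nested, and the two choices of $\sigma_k$ give disjoint sets $U_k$.

The function $\log|w-c_{k-1}|$ is $1$-Lipschitz for the hyperbolic metric, and $|w-c_{k-1}|\le3r_k$ on $U_k$. Therefore

$$d(\mathbb H^2\setminus U_{k-1},U_k)\ge h-\log3>h-2.\tag{4.2}$$

A vertical segment followed by a horizontal one shows that $d(p_{k-1},p_k)\le h+2$. Let $\Gamma:[0,q^2]\to\mathbb H^2$ be the piecewise geodesic with $\Gamma(k)=p_k$. It is $(h+2)$-Lipschitz. Put

$$\pi(w)=\sum_{k=1}^{q^2}\max\Big\{0,\,1-\frac{d(w,U_k)}{h-2}\Big\}.$$

By (4.2), at most one summand is nonconstant near any given point. Hence $\pi$ is $1/(h-2)$-Lipschitz. Also $\pi(p_{q^2})=q^2$, and

$$w\notin U_k\ \Longrightarrow\ \pi(w)\le k\text{ and }\pi(w)\text{ is determined by }w,\sigma_1,\dots,\sigma_k.\tag{4.3}$$

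Next, we define the mappings. For $t\in[0,q^2]$, put

$$u(t)=\min\{1,\,2-2t/q^2\},\qquad\phi(t)=t+qu(t)+1-t/q^2.$$

The function $\phi$ is increasing, maps $[0,q^2]$ into itself and satisfies $\phi(t)\le t+q+1$. With $a=(h-2)q\sqrt{q-1}$, let

$$S_\pm(w,v)=\big(\Gamma(\phi(\pi(w))),\ \pm au(\pi(w))\big).$$

Consider the curve $t\mapsto(\Gamma(\phi(t)),\pm au(t))$. On the first half of $[0,q^2]$, its speed is at most $(h+2)(1-q^{-2})\le h-2$. On the second half, the speeds of its two components are at most

$$(h-2)(1-2/q)\quad\text{and}\quad2(h-2)\sqrt{q-1}/q.$$

By (4.1), the curve is $(h-2)$-Lipschitz. Hence $S_+$ and $S_-$ are nonexpansive.

Both mappings fix $(p_{q^2},0)$, which lies within $R=q^2(h+2)\le5L^8$ of $x_0=(p_0,0)$. Moreover,

$$\frac{R^2}{a^2}=\frac{q^2}{q-1}\Big(\frac{h+2}{h-2}\Big)^2=q+1+O(1/q)<L^2.$$

So $a>R/L$, and every $(R/L)$-solution $(w,v)$ has $\pi(w)>q^2/2$.

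Finally, we count evaluations. Put $s=\lceil3\log_2q\rceil$ and $k_j=j(q+1+s)$. Let $N$ be the largest integer with $k_N+s\le q^2/2$. Then $N=L^2/2-O(\log L)$.

Fix the random choices of a method making $N$ evaluations. Let $w_1,\dots,w_N$ be the first components of its queries, and let $w_{N+1}$ be that of its output. Let $A_j$ be the event that $w_l\notin U_{k_{l-1}+s}$ for all $l\le j$.

For $j\le N$, the event $A_j$ and, on that event, the first $j$ answers are determined by the first $k_j$ signs. This follows by induction from (4.3) and $\phi(t)\le t+q+1$.

Thus, on $A_{j-1}$, the point $w_j$ is determined by the first $k_{j-1}$ signs. Given those signs, there are $2^s$ disjoint and equally likely possibilities for $U_{k_{j-1}+s}$. Hence $\mathbb P(A_{j-1}\setminus A_j)\le q^{-3}$ for $j\le N+1$, and $A_{N+1}$ fails with probability at most $(N+1)q^{-3}\le q^{-2}$.

On $A_{N+1}$ we have $\pi(w_{N+1})\le k_N+s\le q^2/2$, so the output is not an $(R/L)$-solution. Averaging over the random choices of the method and selecting a worst sequence of signs proves the theorem. □

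**Corollary 4.3.** *The inequalities* (1.3) *hold for all $n\ge3$ and $m\ge2$. They hold both for deterministic methods and for randomized methods required to succeed with probability at least $1/2$.*

*Proof.* The upper bound follows from Theorem 3.1 by letting first $L\to\infty$ and then $\alpha\to0$. For the lower bound, use Theorem 4.2 on $\mathbb H^2\times\mathbb R^{n-2}$. Send the additional coordinates to zero, and repeat one of the mappings to obtain $m$ of them. Rescaling the metric gives any prescribed $R$ and $\varepsilon$ with $R/\varepsilon=L$. □

**Remark 4.4.** Theorem 3.1 is an asymptotic statement about evaluations. Its additive term is a polynomial in $m$ of very high degree, and the projections onto convex hulls in $\mathcal A_k$ are not counted. It makes no claim in infinite dimension.

Theorem 4.2 uses a radius that is large compared with the curvature scale. It does not exclude faster methods, such as cutting planes (compare [20]), when both the manifold and $R$ are fixed.

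We do not know the exact constant in (1.3), the optimal order for general methods on surfaces, or whether $O_n(m+L^2)$ evaluations suffice for all $m$ and $L$.

## References

1. S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 382-392.
2. S. Al-Homidan, Q.H. Ansari and F. Babu, *Halpern- and Mann-type algorithms for fixed points and inclusion problems on Hadamard manifolds*, Numer. Funct. Anal. Optim., 40 (2019), pp. 621-653.
3. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *Stochastic bias-reduced gradient methods*, arXiv:2106.09481, 2021.
4. M. Bačák, *Convex analysis and optimization in Hadamard spaces*, De Gruyter, 2014.
5. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *Thinking inside the ball: near-optimal minimization of the maximal loss*, Conference on Learning Theory, 2021.
6. Y. Censor, A. Nisenbaum and S. Reich, *Remotest operator control string-averaging methods in feasibility-seeking*, arXiv:2611.30201, 2026.
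7. H. Cheval, U. Kohlenbach and L. Leuştean, *On modified Halpern and Tikhonov-Mann iterations*, J. Optim. Theory Appl., 197 (2023), pp. 233-251.
8. K.L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488-499.
9. V. Colao, G. López, G. Marino and V. Martín-Márquez, *Equilibrium problems in Hadamard manifolds*, J. Math. Anal. Appl., 388 (2012), pp. 61-77.
10. C. Criscitiello and N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, Conference on Learning Theory, 2022.
11. O.P. Ferreira and P.R. Oliveira, *Proximal point algorithm on Riemannian manifolds*, Optimization, 51 (2002), pp. 257-270.
12. L. Hamilton and A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, Advances in Neural Information Processing Systems, 34 (2021).
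13. B. Kleiner, *The local structure of length spaces with curvature bounded above*, Math. Z., 231 (1999), pp. 409-456.
14. Yu.S. Ledyaev, J.S. Treiman and Q.J. Zhu, *Helly's intersection theorem on manifolds of nonpositive curvature*, J. Convex Anal., 13 (2006), pp. 785-798.
15. L. Leuştean and A. Nicolae, *Effective results on compositions of nonexpansive mappings*, arXiv:1306.5307, 2013.
16. C. Li, G. López, V. Martín-Márquez and J.H. Wang, *Resolvents of set-valued monotone vector fields in Hadamard manifolds*, Set-Valued Var. Anal., 19 (2011), pp. 361-383.
17. J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, International Conference on Machine Learning, 2022.
18. P. Patel and R. Shukla, *Common solution for a finite family of equilibrium problems, inclusion problems and fixed points of a finite family of nonexpansive mappings in Hadamard manifolds*, Sahand Commun. Math. Anal., 21 (1) (2024), pp. 255-271.
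19. N. Pischke and T. Powell, *Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces*, arXiv:2605.06129, 2026.
20. A. Rusciano, *A Riemannian corollary of Helly's theorem*, arXiv:1804.10738, 2018.
21. A. Sipoş, *Effective results on a fixed point algorithm for families of nonlinear mappings*, arXiv:1606.03895, 2016.
22. K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math., 338 (2003), pp. 357-390.
23. J. Zhu, J. Tang, S.S. Chang, M. Liu and L. Zhao, *Common solution for a finite family of equilibrium problems, quasi-variational inclusion problems and fixed points on Hadamard manifolds*, Symmetry, 13 (2021), 1161.
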